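\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\Dt}{\tilde{\Delta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{A Short Analysis of Primal-Dual Algorithms\\ for Decentralized Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the primal-dual framework of Rajawat and Kumar, in which the nodes of a network jointly minimize a sum of smooth convex losses and convex regularizers. Its main result is a unified convergence bound, with oracle complexity $\cO(1/\epsilon)$ for decentralized SAGA, L-SVRG, SVRG++, and SEGA, and $\cO(1/\sqrt{\epsilon})$ for an accelerated variant. We give a short, self-contained proof for the same algorithms and step sizes. A symmetry of the updates moves the primal-dual solution to the origin. One deterministic inequality, valid for arbitrary gradient inputs, then replaces the three Lyapunov arguments of the original analysis. The non-accelerated rates follow by counting how often stored information is reused, and the accelerated rate follows from a one-step estimate at a single node.
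\end{abstract}

\section{Introduction}

When training data is spread over many devices, it is often preferable to leave the data in place and let neighboring devices exchange their iterates. We consider a connected undirected network with $V$ nodes and $E$ edges, whose task is to solve
\begin{equation}\label{prob}
\min_{x\in\Rn^n}\ \sum_{i=1}^V \big(f_i(x)+h_i(x)\big),\qquad f_i=\frac1{K_i}\sum_{k=1}^{K_i}f_{ik}.
\end{equation}
The losses $f_{ik}$ and the regularizer $h_i$, which may encode constraints, are known only to node $i$.

Rajawat and Kumar \cite{RK} solved \eqref{prob} with a stochastic proximal form of the primal-dual method of multipliers (PDMM) \cite{ZH}. They proved a bound for all gradient estimators that obey the moment conditions of \cite{GHR}, and obtained complexities for decentralized versions of SAGA \cite{saga}, L-SVRG \cite{lsvrg}, SEGA \cite{sega}, SVRG++ \cite{svrgpp}, and accelerated SVRG \cite{asvrg}. Related analyses cover PDMM with exact local minimization \cite{SHK}, gradient-based PDMM with a central server \cite{ZNK}, centralized stochastic methods \cite{Khaled,ZHM}, and other stochastic splitting schemes \cite{Salim}. For the algorithms of \cite{RK}, the original proof is the only one known to us.

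That proof consists of three Lyapunov arguments. The first treats the generic algorithm, and each application of it requires an auxiliary sequence and a recursion for that sequence. The second treats SVRG++, which the first does not cover. The third and longest treats acceleration. It analyzes the proximal step afresh and carries the multipliers and subgradients through the momentum calculation.

The present proof rests on three observations.
\begin{enumerate}
\item The updates are unchanged when the solution is moved to the origin and every local function has its tangent there subtracted. Optimal multipliers and subgradients then vanish, and the Bregman optimality gap becomes a function value.
\item In these coordinates the updates obey a regret-type inequality for \emph{every} input sequence (Lemma \ref{regret}). It holds across epochs and regardless of where gradients are evaluated, so it serves the accelerated method too. No later convergence proof involves the graph, the multipliers, or the proximal operator.
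\item Only the sum over time of the squared gradient norms matters for the non-accelerated methods, and this sum can be bounded by counting. In SAGA, for example, a stored gradient is sampled at most once, because sampling overwrites it.
\end{enumerate}

Several ingredients are borrowed. The quantity that telescopes in Lemma \ref{regret} is the one used in \cite[Sec.~2]{RK}, and the polarization argument for it appears for exact PDMM in \cite[Sec.~V]{SHK}. Subtracting tangents from the losses goes back at least to \cite{JZ}; here the device is applied to the whole primal-dual iteration. Regret bounds were combined with variance reduction in \cite{CB,Joulani}. Canceling the variance against a Bregman divergence, as in Lemma \ref{step}, is the mechanism of \cite{katyusha,varag,asvrg}.

\begin{table}[ht]
\centering
\caption{Complexities proved here, for $L$-smooth losses and $K$ data points per node.}\label{tab}
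\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Oracle calls & Communication rounds\\ \hline
SAGA-PD, LSVR-PD & \multicolumn{2}{c|}{$\cO\big((E+V(L+\sqrt{LK}))/\epsilon\big)$}\\ \hline
SkPD (SEGA) & \multicolumn{2}{c|}{$\cO\big((E+V(1+nL))/\epsilon\big)$}\\ \hline
SVR-PD & $\cO\big(\frac{E+VL}{\epsilon}+K\log\frac{E+VL}{\epsilon}\big)$ & $\cO\big(\frac{E+VL}{\epsilon}\big)$\\ \hline
ASVR-PD & $\cO\big(\sqrt{K(E+V(K+L))/\epsilon}\big)$ & $\cO\big(\frac{E+V(K+L)}{\epsilon}\big)$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} lists the results. Two points in \cite{RK} need correction. The first row is printed there with $\min\{L+K,\sqrt{LK}\}$ in place of $L+\sqrt{LK}$. The two have the same order when $L=\cO(K)$, and the printed bound is false for $L\gg K$ (Appendix \ref{counter}). Also, the epoch lengths prescribed for ASVR-PD are not integers. We recover the bound for those nominal lengths and prove it for an integer schedule as well.

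Sec.~\ref{generic} describes the algorithm and proves the unified bound. Sec.~\ref{variants} treats the non-accelerated variants, and Sec.~\ref{acc} the accelerated one.

\emph{Notation:} Norms are Euclidean, $\N_i$ is the set of neighbors of node $i$, and $\Ex_t$ is expectation given everything before round $t$. We write $F_i=f_i+h_i$ and $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$.

\section{Decentralized Stochastic Primal-Dual Algorithm}\label{generic}

The following assumption is in force throughout.

\begin{assumption}\label{a1}
Each $f_{ik}:\Rn^n\to\Rn$ is convex with an $L_i$-Lipschitz gradient. Each $h_i:\Rn^n\to\Rn\cup\{+\infty\}$ is proper, closed, and convex.
\end{assumption}

As in \cite{RK}, accuracy is measured relative to a primal-dual solution. This is a minimizer $x^\star$ of \eqref{prob}, together with subgradients $v_i^\star\in\partial h_i(x^\star)$ and multipliers such that
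\begin{equation}\label{kkt}
\lambda_{ij}^\star=-\lambda_{ji}^\star,\qquad \nabla f_i(x^\star)+v_i^\star=\sum_{j\in\N_i}\lambda_{ij}^\star .
\end{equation}
Appendix \ref{mult} recalls why these exist. The divergences $D_{h_i}(\cdot,x^\star)$ and $D_{F_i}(\cdot,x^\star)$ are formed with the subgradient $v_i^\star$.

\subsection{Generic Algorithm}
Fix $\rho>0$ and step sizes $\eta_i>0$. In round $t=1,2,\dots$, node $i$ forms a vector $g_i^t$ and updates
\begin{subequations}\label{alg}
\begin{align}
x_i^{t+1}&=\prox_{\eta_ih_i}\Big(x_i^t-\eta_ig_i^t+\eta_i\sum_{j\in\N_i}\lambda_{ij}^{t+1}\Big),\label{primal}\\
\lambda_{ij}^{t+1}&=-\lambda_{ji}^t+\rho(x_j^t-x_i^{t+1}),\qquad j\in\N_i.\label{dual}
\end{align}
\end{subequations}
By the optimality condition of the proximal operator, \eqref{primal} is equivalent to
\begin{equation}\label{incl}
\frac{x_i^t-x_i^{t+1}}{\eta_i}-g_i^t+\sum_{j\in\N_i}\lambda_{ij}^{t+1}\in\partial h_i(x_i^{t+1}).
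\end{equation}
Substituting \eqref{dual} gives the explicit form $x_i^{t+1}=\prox_{\gamma_ih_i}\big(\gamma_i[x_i^t/\eta_i-g_i^t+\sum_{j\in\N_i}(\rho x_j^t-\lambda_{ji}^t)]\big)$, where $1/\gamma_i=1/\eta_i+\rho|\N_i|$. Each round thus needs one exchange between neighbors.

\subsection{Preliminaries: Centering at the Solution}
The optimality gap of \cite{RK} is $\Delta^t=\sum_i\Ex D_{F_i}(x_i^t,x^\star)$. The initial values are deterministic, and $W_1$ is a common upper bound on all $\norm{x_i^1-x^\star}^2$, $\norm{\lambda_{ij}^1-\lambda_{ij}^\star}^2$, and $D_{F_i}(x_i^1,x^\star)$. Put
\[
R=W_1\Big(E\big(\rho+\tfrac1\rho\big)+\sum_i\frac1{2\eta_i}\Big).
\]
Complexities refer to reaching a gap of at most $\epsilon\le 1$ at some iterate or snapshot. Oracle calls are counted per node and in expectation. In $\cO(\cdot)$ statements we follow \cite{RK}: we take $L_i=L$ and $K_i=K$, treat $\rho$ and $W_1$ as constants, and absorb $V\le E+1$ into $\cO(E)$.

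\begin{lemma}\label{center}
The updates \eqref{alg} and Assumption \ref{a1} are preserved by the substitution
\begin{gather*}
x_i^t\leftarrow x_i^t-x^\star,\qquad \lambda_{ij}^t\leftarrow\lambda_{ij}^t-\lambda_{ij}^\star,\qquad g_i^t\leftarrow g_i^t-\nabla f_i(x^\star),\\
f_{ik}\leftarrow D_{f_{ik}}(x^\star+\cdot\,,x^\star),\qquad h_i\leftarrow D_{h_i}(x^\star+\cdot\,,x^\star).
\end{gather*}
\end{lemma}
\begin{proof}
The functions change only by a translation and an affine term. By \eqref{kkt}, both sides of \eqref{dual} decrease by $\lambda_{ij}^\star$, and both sides of \eqref{incl} decrease by $v_i^\star$.
\end{proof}

All convergence proofs below use these coordinates. Thus $x^\star=0$, $\lambda^\star=0$, and
\begin{equation}\label{normal}
f_{ik}\ge f_{ik}(0)=0,\qquad h_i\ge h_i(0)=0,\qquad \Delta^t=\sum_i\Ex F_i(x_i^t).
\end{equation}
We need one textbook fact \cite[Theorem 2.1.5]{Nesterov}: a convex function $f$ on $\Rn^n$ with $L$-Lipschitz gradient satisfies $\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2\le D_f(x,y)\le\frac L2\norm{x-y}^2$. Averaging the lower bound over a uniform index $k$, and then setting $y=0$, gives
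\begin{equation}\label{coco}
\Ex_k\norm{\nabla f_{ik}(x)-\nabla f_{ik}(y)}^2\le2L_iD_{f_i}(x,y),\qquad \Ex_k\norm{\nabla f_{ik}(x)}^2\le 2L_if_i(x).
\end{equation}

\subsection{Analysis of the Generic Algorithm}
The next lemma contains all that we use about the updates.

\begin{lemma}\label{regret}
In centered coordinates, for arbitrary vectors $g_i^t$ and every $T$,
\[
\sum_{t=1}^T\sum_i r_i^t\le R,\qquad\text{where}\quad r_i^t:=\ip{g_i^t}{x_i^{t+1}}+h_i(x_i^{t+1})+\frac{\norm{x_i^{t+1}-x_i^t}^2}{2\eta_i}.
\]
\end{lemma}
\begin{proof}
Since $h_i(0)=0$, we have $h_i(x)\le\ip vx$ for $v\in\partial h_i(x)$. With the subgradient \eqref{incl}, this reads
\[
r_i^t\le\frac{\norm{x_i^t}^2-\norm{x_i^{t+1}}^2}{2\eta_i}+\sum_{j\in\N_i}\ip{\lambda_{ij}^{t+1}}{x_i^{t+1}}.
\]
Let $z_{ij}^t=\rho x_i^t-\lambda_{ij}^t$. Update \eqref{dual} says that $\rho x_i^{t+1}+\lambda_{ij}^{t+1}=z_{ji}^t$, so
\[
4\rho\ip{\lambda_{ij}^{t+1}}{x_i^{t+1}}=\norm{z_{ji}^t}^2-\norm{z_{ij}^{t+1}}^2 .
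\]
Every edge occurs in both directions, so the sum over $i$ and $t$ telescopes. It is at most $\sum_i\norm{x_i^1}^2/(2\eta_i)+\sum_i\sum_{j\in\N_i}\norm{z_{ij}^1}^2/(4\rho)$. Each of the $2E$ terms $\norm{z_{ij}^1}^2$ is at most $2(\rho^2+1)W_1$, which gives $R$.
\end{proof}

Completing the square gives $r_i^t\ge\ip{g_i^t}{x_i^t}+h_i(x_i^{t+1})-\frac{\eta_i}2\norm{g_i^t}^2$. Suppose that the $g_i^t$ are square integrable and $\Ex_tg_i^t=\nabla f_i(x_i^t)$. Then $\Ex_t\ip{g_i^t}{x_i^t}\ge f_i(x_i^t)$ by convexity, and hence
\begin{equation}\label{master}
\sum_i\sum_{t=1}^T\Ex\big[f_i(x_i^t)+h_i(x_i^{t+1})\big]\le R+\sum_i\frac{\eta_i}{2}\sum_{t=1}^T\Ex\norm{g_i^t}^2 .
\end{equation}
Write $P_i=\sum_{t=1}^T\Ex f_i(x_i^t)$. Doubling \eqref{master} and using $h_i\ge0$ and $h_i(x_i^1)\le W_1$, we see that
\begin{equation}\label{rule}
\eta_i\sum_{t=1}^T\Ex\norm{g_i^t}^2\le P_i+c_i\ \text{ for all } i\quad\Longrightarrow\quad\sum_{t=1}^T\Delta^t\le2R+VW_1+\sum_ic_i .
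\end{equation}
The unified bound is an instance of \eqref{rule}. We state it, and its hypothesis, in the original coordinates.

\begin{assumption}\label{a2}
We have $\Ex_tg_i^t=\nabla f_i(x_i^t)$. For some constants $A_i,B_i,C_i,\sigma_i\ge0$ and $\varrho_i>0$, and some $\phi_i^t\ge0$ determined before round $t$,
\begin{align}
\Ex_t\norm{g_i^t-\nabla f_i(x^\star)}^2&\le2A_iD_{f_i}(x_i^t,x^\star)+B_i\phi_i^t+2\sigma_i^2,\label{m1}\\
\Ex_t\phi_i^{t+1}&\le(1-\varrho_i)\phi_i^t+2C_iD_{f_i}(x_i^t,x^\star).\label{m2}
\end{align}
\end{assumption}

\begin{lemma}[Unified bound]\label{unified}
Under Assumptions \ref{a1} and \ref{a2}, if $2\eta_i(A_i+B_iC_i/\varrho_i)\le1$ for all $i$, then
\[
\frac1T\sum_{t=1}^T\Delta^t\le\Big(2E\big(\rho+\tfrac1\rho\big)+\sum_i\frac1{\eta_i}+V\Big)\frac{W_1}T+\sum_i\frac{B_i\eta_i\phi_i^1}{\varrho_iT}+2\sum_i\sigma_i^2\eta_i .
\]
\end{lemma}
\begin{proof}
The explicit update is Lipschitz and $f_i$ grows at most quadratically. By induction, the iterates and $g_i^t$ are therefore square integrable and $\phi_i^t$ is integrable. Summing \eqref{m2} gives $\varrho_i\sum_{t\le T}\Ex\phi_i^t\le\phi_i^1+2C_iP_i$. Summing \eqref{m1} then gives
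\[
\sum_{t=1}^T\Ex\norm{g_i^t}^2\le2\Big(A_i+\frac{B_iC_i}{\varrho_i}\Big)P_i+\frac{B_i\phi_i^1}{\varrho_i}+2\sigma_i^2T.
\]
Multiply by $\eta_i$ and apply \eqref{rule}.
\end{proof}

This is \cite[Lemma 2.5, Eq.~(2.27)]{RK}, with $V$ in place of $2V$. It applies to the plain stochastic gradient with $A_i=2L_i$, $B_i=C_i=\phi_i^t=0$, $\varrho_i=1$, and $\sigma_i^2$ the variance of $\nabla f_{ik}(x^\star)$, by \eqref{coco}.

\section{Algorithm Variants}\label{variants}

Each estimator in this section draws a uniform index $k$ and combines a fresh sample $a_i^t$ with a stored one $b_i^t$. Since a variance is at most the second moment,
\begin{equation}\label{ab}
g_i^t=a_i^t-(b_i^t-\Ex_tb_i^t)\quad\text{satisfies}\quad \Ex_t\norm{g_i^t}^2\le2\Ex_t\norm{a_i^t}^2+2\Ex_t\norm{b_i^t}^2 .
\end{equation}
In every case $\Ex_tg_i^t=\Ex_ta_i^t=\nabla f_i(x_i^t)$. Centering subtracts the same vector, of mean $\nabla f_i(x^\star)$, from $a_i^t$ and $b_i^t$. So $g_i^t$ transforms as in Lemma \ref{center}.

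\subsection{Decentralized SAGA and Loopless SVR Primal-Dual}
Both methods take $a_i^t=\nabla f_{ik}(x_i^t)$. SAGA-PD keeps a table of $K_i$ gradients, initially evaluated at $x_i^1$. It takes entry $k$ as $b_i^t$ and overwrites that entry with $a_i^t$. LSVR-PD keeps a snapshot, initially $\xt_i^1=x_i^1$, and takes $b_i^t=\nabla f_{ik}(\xt_i^t)$. An independent coin then sets $\xt_i^{t+1}=x_i^t$ with probability $1/K_i$, and otherwise leaves the snapshot unchanged.

\begin{lemma}\label{sagalem}
For either method, $\eta_i\le1/(8L_i)$ implies $\sum_{t=1}^T\Delta^t\le2R+W_1\big(V+4\sum_i\eta_iL_iK_i\big)$.
\end{lemma}
\begin{proof}
By \eqref{coco}, $\sum_{t\le T}\Ex\norm{a_i^t}^2\le2L_iP_i$. We claim that
\begin{equation}\label{once}
\sum_{t=1}^T\Ex\norm{b_i^t}^2\le2L_iP_i+2L_iK_iW_1 .
\end{equation}
In SAGA-PD, each $a_i^t$ and each initial entry is sampled from the table at most once. The squared norms of the initial entries sum to at most $2L_iK_iW_1$, so \eqref{once} holds.

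In LSVR-PD, a snapshot lasts $K_i$ rounds on average, and $x_i^t$ becomes a snapshot with probability $1/K_i$. The coins involved are independent of $x_i^t$. So each iterate serves for one round in expectation, and the initial snapshot for $K_i$ rounds. Hence $\sum_{t\le T}\Ex f_i(\xt_i^t)\le P_i+K_iW_1$, and \eqref{coco} gives \eqref{once}.

By \eqref{ab} and $8\eta_iL_i\le1$, we may now apply \eqref{rule} with $c_i=4\eta_iL_iK_iW_1$.
\end{proof}

The step sizes of \cite{RK} are $\eta=(4L\max\{K,16L\})^{-1/2}$ for SAGA-PD and $\eta=(2L\max\{K,32L\})^{-1/2}$ for LSVR-PD. Both make $1/\eta+\eta LK=\cO(L+\sqrt{LK})$. A round costs $\cO(1)$ calls on average, which proves the first row of Table \ref{tab}. As in \cite{RK}, the $K$ calls made at initialization are not counted.

\subsection{Decentralized Sketched Primal-Dual}
In SkPD an oracle call returns one partial derivative. Node $i$ keeps a vector $u_i^t$, draws a coordinate $k\in\{1,\dots,n\}$, and takes $a_i^t=n[\nabla f_i(x_i^t)]_ke_k$ and $b_i^t=n[u_i^t]_ke_k$, where $e_k$ is the $k$-th unit vector. It then overwrites $[u_i^t]_k$ with $[\nabla f_i(x_i^t)]_k$. Centering subtracts $\nabla f_i(x^\star)$ from $u_i^t$. As is implicit in \cite{RK}, we let $W_1$ also bound $\norm{u_i^1-\nabla f_i(x^\star)}^2$.

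\begin{lemma}
For SkPD, $\eta_i\le1/(8nL_i)$ implies $\sum_{t=1}^T\Delta^t\le2R+W_1\big(V+2n^2\sum_i\eta_i\big)$.
\end{lemma}
\begin{proof}
Here $\Ex_t\norm{a_i^t}^2=n\norm{\nabla f_i(x_i^t)}^2\le2nL_if_i(x_i^t)$. Each stored value is again sampled at most once, so $\sum_{t\le T}\norm{b_i^t}^2\le\sum_{t\le T}\norm{a_i^t}^2+n^2W_1$. Apply \eqref{ab} and \eqref{rule} with $c_i=2\eta_in^2W_1$.
\end{proof}

With $\eta=1/(8nL)$ and $L\ge1/(4\sqrt2)$, as in \cite{RK}, we have $2n^2\eta\le8nL$. This proves the second row of Table \ref{tab}.

\subsection{Decentralized Stochastic Variance Reduced Primal-Dual}
SVR-PD splits the rounds into consecutive epochs $I_1,I_2,\dots$ of lengths $m_s=2^{s-1}m_1$, with $m_1$ a constant. For $t\in I_s$ it takes $a_i^t=\nabla f_{ik}(x_i^t)$ and $b_i^t=\nabla f_{ik}(\xt_i^s)$. The snapshots are $\xt_i^1=x_i^1$ and $\xt_i^{s+1}=\frac1{m_s}\sum_{t\in I_s}x_i^{t+1}$, and their gap is $\Dt^s=\sum_i\Ex D_{F_i}(\xt_i^s,x^\star)$.

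\begin{lemma}
For SVR-PD with $\eta_i=1/(6L_i)$, we have $(2m_S-1)\Dt^{S+1}\le3R+m_1VW_1$.
\end{lemma}
\begin{proof}
By \eqref{ab} and \eqref{coco}, $\frac{\eta_i}2\Ex_t\norm{g_i^t}^2\le\frac13f_i(x_i^t)+\frac13f_i(\xt_i^s)$ for $t\in I_s$. Insert this in \eqref{master}, with $T$ the first round of epoch $S+1$. Together with Jensen's inequality and $f_i,h_i\ge0$, this gives
\[
2\sum_{s=1}^Sm_s\Dt^{s+1}\le2\sum_{t=2}^T\Delta^t\le3R+\sum_{s=1}^Sm_s\Dt^s+\Dt^{S+1}.
\]
Since $2m_s=m_{s+1}$, the terms $\Dt^2,\dots,\Dt^S$ cancel. Finally, $\Dt^1\le VW_1$.
\end{proof}

Thus $m_S=\cO((E+VL)/\epsilon)$ suffices. The first $S$ epochs use fewer than $2m_S$ rounds and $\cO(m_S+KS)$ calls, which proves the third row of Table \ref{tab}.

\section{Accelerated SVR-PD}\label{acc}

ASVR-PD runs \eqref{alg} without interruption on primal variables that we now call $y_i^t$, starting from $y_i^1=\xt_i^1$. Accordingly, $r_i^t$ is now formed from the $y_i^t$. Epoch $I_s$ has length $m_s$ and momentum $\beta_s$. For $t\in I_s$, put
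\begin{gather*}
x_i^t=(1-\beta_s)\xt_i^s+\beta_sy_i^t,\qquad \hat x_i^t=(1-\beta_s)\xt_i^s+\beta_sy_i^{t+1},\\
g_i^t=\frac{\Xi_i^t}{\beta_s}\big(\nabla f_{ik}(x_i^t)-\nabla f_{ik}(\xt_i^s)\big)+\nabla f_i(\xt_i^s).
\end{gather*}
Here $k$ is uniform, and the independent coin $\Xi_i^t\in\{0,1\}$ equals $1$ with probability $\beta_s$. No call is made when $\Xi_i^t=0$. The next snapshot is $\xt_i^{s+1}=\frac1{m_s}\sum_{t\in I_s}\hat x_i^t$, and $\Dt^s$ is defined as before. These formulas are also preserved by centering. The momentum sequence is given by
\begin{equation}\label{beta}
\beta_1=\tfrac12,\qquad\beta_{s+1}^2=(1-\beta_{s+1})\beta_s^2,\qquad \beta_{s+1}>0.
\end{equation}
For $\theta_s=2/\beta_s$ this reads $\theta_1=4$ and $\theta_{s+1}=1+\sqrt{1+\theta_s^2}$. Hence $s+3\le\theta_s\le2s+2$, and in particular $\beta_s\le\frac12$.

\begin{lemma}[Accelerated bound]\label{acclem}
Let $\eta_i=2/(5L_i)$. With $m_s=K/\beta_s$, rounding being ignored as in \cite{RK},
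\[
\Dt^{S+1}\le\frac{4\,(R+2KVW_1)}{K(S+3)^2}.
\]
With the integer lengths $m_s=\lceil K/2\rceil(s+3)$, the same bound holds with $16$ in place of $4$. In both cases the complexities are those in the last row of Table \ref{tab}.
\end{lemma}

We first compare the loss at one node with its term $r_i^t$ in Lemma \ref{regret}. The comparison does not depend on how $y_i^{t+1}$ was computed.

\begin{lemma}\label{step}
For $\eta_i=2/(5L_i)$ and $t\in I_s$, in centered coordinates,
\[
\Ex_tF_i(\hat x_i^t)\le(1-\beta_s)F_i(\xt_i^s)+\beta_s\Ex_tr_i^t .
\]
\end{lemma}
\begin{proof}
Drop the indices, and write $y^+=y^{t+1}$, $\delta=y^{t+1}-y^t$, and $D=D_f(\xt,x)$. Let $\ell$ be the affine tangent to $f$ at $x$. Then $\ell(\xt)=f(\xt)-D$. Also $\ell(y^+)\le\ip{\nabla f(x)}{y^+}$, because $\ell(0)\le f(0)=0$. Smoothness, convexity of $\ell+h$, and $\beta\le\frac12$ give
\begin{align*}
F(\hat x)&\le(\ell+h)(\hat x)+\tfrac L2\beta^2\norm\delta^2\\
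&\le(1-\beta)\big(F(\xt)-D\big)+\beta\Big(\ip{\nabla f(x)}{y^+}+h(y^+)+\tfrac L4\norm\delta^2\Big).
\end{align*}
The error $\zeta=\nabla f(x)-g$ has conditional mean zero, and $\Ex_t\norm\zeta^2\le\Ex_t\norm{g-\nabla f(\xt)}^2\le2LD/\beta$ by \eqref{coco}. Therefore
\[
\Ex_t\ip\zeta{y^+}=\Ex_t\ip\zeta\delta\le L\,\Ex_t\norm\delta^2+\frac{\Ex_t\norm\zeta^2}{4L}\le L\,\Ex_t\norm\delta^2+\frac D{2\beta}.
\]
Substitute $\nabla f(x)=g+\zeta$ in the first display and take $\Ex_t$. The total coefficient of $D$ is $\beta-\frac12\le0$. Since $\frac L4+L=\frac1{2\eta}$, the rest of the last bracket is $\Ex_tr$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{acclem}]
Put $w_s=m_s/\beta_s$. Divide the inequality of Lemma \ref{step} by $\beta_s$, and sum over all nodes and all rounds of the first $S$ epochs. Jensen's inequality and Lemma \ref{regret} give, for any epoch lengths,
\begin{equation}\label{accsum}
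\sum_{s=1}^Sw_s\big(\Dt^{s+1}-(1-\beta_s)\Dt^s\big)\le R .
\end{equation}
If $m_s=K/\beta_s$, then $(1-\beta_{s+1})w_{s+1}=w_s$ by \eqref{beta}, so the left side equals $w_S\Dt^{S+1}-2K\Dt^1$. The bound follows from $w_S\ge K(S+3)^2/4$ and $\Dt^1\le VW_1$. For the integer lengths, it is read off from \eqref{accsum} in Appendix \ref{integer}.

Since $R=\cO(E+VL)$, it suffices to take $S=\cO\big(\sqrt{(E+V(K+L))/(K\epsilon)}\big)$. Epoch $s$ costs $K+2m_s\beta_s=\cO(K)$ calls in expectation and $m_s=\cO(Ks)$ rounds. The totals are $\cO(KS)$ calls and $\cO(KS^2)$ rounds, as claimed.
\end{proof}

\section{Conclusions}
After centering, the effect of the network on the algorithms of \cite{RK} is a single additive constant in a deterministic inequality. The unified bound, the variance-reduced rates, and the accelerated rate all follow from that inequality by estimates at individual nodes. Lemma \ref{regret} assumes nothing about the inputs $g_i^t$, so it may also be a useful starting point for biased estimators, which remain outside the present analysis.

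\appendix

\section{Existence of Multipliers}\label{mult}
Suppose that \eqref{prob} has a minimizer $x^\star$ and that the relative interiors of the sets $\operatorname{dom}h_i$ have a common point. Under this condition the subdifferential of the sum is the sum of the subdifferentials \cite[Theorem 23.8]{Rock}. So there are $v_i^\star\in\partial h_i(x^\star)$ for which the vectors $d_i=\nabla f_i(x^\star)+v_i^\star$ sum to zero. Fix a rooted spanning tree. If $j$ is the parent of $i$, let $\lambda_{ij}^\star=-\lambda_{ji}^\star$ be the sum of $d_l$ over the subtree rooted at $i$. Set all other multipliers to zero. Then \eqref{kkt} holds.

\section{Integer Epoch Lengths}\label{integer}
Let $m_s=\lceil K/2\rceil(s+3)$. Then $w_S\ge K(S+3)^2/4$ and $(1-\beta_1)w_1\le4K$. From $1\le\theta_{s+1}-\theta_s\le1+1/(2\theta_s)$ we get $\theta_s\le s+3+\frac12\log s$. By \eqref{beta},
\[
\frac{(1-\beta_{s+1})w_{s+1}}{w_s}=\frac{(s+4)\theta_s}{(s+3)\theta_{s+1}}\le1+\frac{\theta_s-s-3}{(s+3)(\theta_s+1)}\le1+q_s,\qquad q_s:=\frac{\log s}{2s^2}.
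\]
With $U_s=w_s\Dt^{s+1}\ge0$, inequality \eqref{accsum} thus gives $U_S\le R+4KVW_1+\sum_{s<S}q_sU_s$. By induction, and since $\sum_sq_s<\frac12$,
\[
U_S\le(R+4KVW_1)\prod_{s<S}(1+q_s)\le2(R+4KVW_1).
\]
Dividing by $w_S$ proves the second bound of Lemma \ref{acclem}.

\section{Necessity of the Term $L/\epsilon$}\label{counter}
Take one node with $K=1$, $h=0$, $f(x)=4\epsilon x^2$ on $\Rn$, and $x^1=1$. For $\epsilon\le\frac18$ and any $L\ge1$, Assumption \ref{a1} holds and we may take $W_1=1$. With the step sizes of \cite{RK}, SAGA-PD and LSVR-PD both reduce to gradient descent with $\eta=1/(8L)$. Hence $x^{t+1}=(1-\epsilon/L)^t\ge1-t\epsilon/L$. A gap of at most $\epsilon$ requires $x^{t+1}\le\frac12$, and so $t\ge L/(2\epsilon)$. This is not $\cO(\min\{L+K,\sqrt{LK}\}/\epsilon)=\cO(\sqrt L/\epsilon)$ as $L\to\infty$.

\end{document}
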